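\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand\b\mathbf
\renewcommand\d{\mathrm{d}}
\newcommand\im{\mathrm{i}}
\newcommand\s[1]{\tilde{#1}}
\newcommand\av[1]{\langle #1\rangle}
\newcommand\pos[1]{\lfloor #1\rfloor_+}
\newcommand\trans{\mathrm{T}}
\newcommand\G{\mathcal{G}}
\newcommand\F{\mathrm{F}}
\DeclareMathOperator{\diag}{diag}

\title{Recovering synaptic weights from equal-time variability\\
in threshold neuronal networks driven by white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we show that the equal-time joint distribution of two membrane
potentials in a stochastic rate network determines the synapse from one neuron
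to the other, even if no other neuron is observed. We assume nondegenerate white
noise, finite moments, and a presynaptic neuron with a known threshold power-law
nonlinearity and no autapse. The weight, divided by the postsynaptic time
constant and the presynaptic noise intensity, is then an explicit high-frequency
limit of two moments. Common input, indirect paths and feedback drop out of this
limit. We also treat fully observed, stationary threshold-linear networks of $N$
identical neurons with independent noise, no autapses, bounded mean potentials
and spectral norm at most $\rho<1$. There, one linear system of moment equations
recovers all weights from $M\geq CN$ independent snapshots, with
root-mean-square error $O(M^{-1/2})$ uniformly in $N$. This rate is minimax
optimal, and would not improve if each snapshot were replaced by a continuous
recording lasting one time constant.
\end{abstract}

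\tableofcontents

\section{Introduction}

In this note, we ask how much of the wiring of a recurrent network can be read
from the across-trial variability of its activity at a single moment. We work
with the rate model of \citet{HL16}, in which white noise of covariance
$\b\Sigma^\chi$ perturbs the membrane potentials, and firing rates follow the
threshold power law $r=k\pos{u}^n$. Those authors addressed the forward problem.
Treating every pair of potentials as Gaussian, they obtained closed equations
for the means and covariances in terms of the weight matrix $\b W$. Their
equations cannot be inverted, because whole families of weight matrices share a
solution (Section~\ref{sec:anti}). Recording only part of the network adds a
second obstacle, since common input and indirect paths correlate neurons that
are not connected. Spurious connections are a known problem even when full time
series are available \citep{Das20}.

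We prove that the information discarded by the Gaussian assumption removes both
obstacles. Suppose that $\b\Sigma^\chi$ is nonsingular, that the activity has
finite moments, and that $W_{jj}=0$. For a smooth cutoff $\psi$ around the
threshold, and with $\tau_i$ the time constant of neuron $i$, we show that
\begin{equation}\label{eq:main}
W_{ij}\;=\;\frac{\tau_i\Sigma^\chi_{jj}}{2}\;\lim_{\xi\to\infty}\;\xi^2\,
\frac{\av{u_i\,\psi(u_j)\,e^{\im\xi u_j}}}{\av{r_j\,\psi(u_j)\,e^{\im\xi u_j}}}.
\end{equation}
Both averages involve one time and the two neurons concerned. The formula needs
neither stationarity nor weak coupling, and its error at finite $\xi$ is bounded
in terms of the inputs to the pair and the outgoing weights of neuron $j$, with
no further dependence on network size (Theorem~\ref{thm:pair}). The resulting
estimator converges at a polynomial, though slow, rate. For stationary
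threshold-linear networks with all neurons observed, we can keep $\xi$ fixed and
reach the minimax rate (Theorem~\ref{thm:full}). That result assumes identical
neurons, independent noise, no autapses, bounded mean potentials and
$\|\b W\|\leq\rho<1$.

The closest identifiability results concern stationary diffusions. For linear
ones, \citet{Dettling23} show that the covariance determines the drift when its
sparsity pattern is known and has no reciprocal connections. Nonlinear ones have
been fitted to snapshots by \citet{Lorch24}, and \citet{Zweig25} identify them
from several interventions in a small-noise regime. For large networks,
\citet{Clark26} finds by a cavity calculation that non-Gaussian pair statistics
are as large as the cross-covariances, and \citet{Wakhloo26} relate connectivity
to spiking activity by saddle-point methods. We know of no earlier result that
identifies a coupling of a nonlinear diffusion from one observational
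distribution in the presence of both feedback and hidden units. We borrow
several ideas. Non-Gaussianity is used to orient edges by \citet{Shimizu06}.
Identifying a causal effect from a kink is the principle of regression kink
designs \citep{Card15}, and \citet{Lansdell23} exploit the spike threshold in a
related way. Estimating equations built from the generator are due to
\citet{Hansen95}.

We begin by viewing the rest of the network as a noisy observer of neuron $j$,
which reduces the problem to a one-dimensional filtering equation. From it we
derive Equation~\eqref{eq:main}, extend it, and summarise the estimator. We then
turn to the full weight matrix. We close with two examples worked out by hand, a
feedforward pair and an antisymmetric recurrent network.

\section{Theoretical results}

\paragraph{Notations} Angular brackets denote trial averages, and
$\s z=z-\av z$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable,
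$|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_\F$ for the
spectral and Frobenius norms. A \emph{cutoff} is a smooth function $\psi$ with
compact support in $(-1,1)$. Given a cutoff and a frequency $\xi$, we put
\[
\varphi(x)=\psi(x)\,e^{\im\xi x}.
\]
The positive constants $c$ and $C$ may change from line to line.

\subsection{Model setup}

The network obeys
\begin{equation}\label{eq:net}
\d u_i=\frac{\d t}{\tau_i}\Big(-u_i+h_i(t)+\sum_\ell W_{i\ell}\,r_\ell\Big)
+\d\chi_i,\qquad r_\ell=f(u_\ell),
\end{equation}
where $\bm\chi$ is a Wiener process with covariance $\b\Sigma^\chi$ per unit
time. We follow it on $[0,1]$ and observe it at $t=1$.

Fix a presynaptic neuron $j$ with $W_{jj}=0$ and a postsynaptic neuron
$i\neq j$. Write $x=u_j$, and collect the other potentials in $\b y$, so that
$y_i=u_i$. Then
\begin{equation}\label{eq:split}
\d x=(I_t-x/\tau_j)\,\d t+\d\chi_j,\qquad
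\d\b y=\big(\bm\beta_t+\b w\,f(x)\big)\,\d t+\d\bm\chi_y ,
\end{equation}
where $w_\ell=W_{\ell j}/\tau_\ell$, and where $I_t$ and $\bm\beta_t$ depend on
$t$ and $\b y$ only. Up to Theorem~\ref{thm:pair} we use nothing but this form.
Thus $I_t$ and $\bm\beta_t$ may be any progressively measurable functionals of
the path of $\b y$, and the other neurons may have any nonlinearities.

Three quantities describe the noise, and a fourth the outgoing weights:
\[
a=\Sigma^\chi_{jj},\quad
\bm\lambda=(\b\Sigma^\chi_{yy})^{-1/2}\b\Sigma^\chi_{yj},\quad
\sigma^2=a-|\bm\lambda|^2,\quad
\bm\kappa=(\b\Sigma^\chi_{yy})^{-1/2}\b w .
\]
Here $\sigma^2$ is the intensity of the noise that is private to neuron $j$. We
make the following assumptions.
\begin{itemize}
\item[(A1)] On $(-1,1)$, $f(x)=k\pos{x}^n$ with $k>0$ and real $n\geq1$.
\item[(A2)] $\b\Sigma^\chi$ is nonsingular, and $a$, $\Sigma^\chi_{ii}$,
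$\sigma^{-2}$, $\tau_j^{-1}$ and $|\bm\kappa|$ are at most $K$.
\item[(A3)] For every $p<\infty$ and $t\in[0,1]$, the variables $I_t$, $f(x_t)$,
$y_{i,t}$ and $\beta_{i,t}$ have $L^p$ norm at most $K_p$. Also
$\int_0^1\av{|\bm\beta_t|^2}\,\d t<\infty$.
\item[(A4)] $\|I_t-I_s\|_2\leq K|t-s|^\theta$ for some $\theta\in(0,\frac12]$.
\end{itemize}
Constants may depend on $k$, $n$, $\theta$, $K$, finitely many $K_p$, the cutoff
and the order of the norm being estimated. They do not otherwise depend on the
network. Note that (A2) bounds $|w_i|$ and $|\Sigma^\chi_{ij}|$.

We use (A1) through Fourier analysis. Multiply $k\pos{x}^n$ by a smooth,
compactly supported function equal to one on $[-2,2]$. The standard asymptotics
for an endpoint singularity \citep{Erdelyi56} give a function $F$ with
\begin{gather}
f(x)=\int F(\zeta)\,e^{\im\zeta x}\,\d\zeta\quad(|x|<1),\qquad
|F(\zeta)|+(1+|\zeta|)\,|F'(\zeta)|\leq C(1+|\zeta|)^{-n-1},\label{eq:F}\\
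2\pi F(-\xi)=k_n\,\xi^{-n-1}+O(\xi^{-n-2})\quad(\xi\to\infty),\qquad
k_n=k\,\Gamma(n+1)\,e^{\im\pi(n+1)/2}.\label{eq:Fasym}
\end{gather}
We also need that, for $\alpha\geq0$,
\begin{equation}\label{eq:conv}
\int(1+|\zeta|)^{-n-1}(1+|\xi+\zeta|)^{-\alpha}\,\d\zeta
\leq C(1+|\xi|)^{-\min(\alpha,\,n+1)} .
\end{equation}
This follows by splitting the integral at $|\xi+\zeta|=|\xi|/2$.

\subsection{Temporal evolution of the conditional moments}

Let $\G_t$ be generated by the initial state $(x_0,\b y_0)$ and the path of
$\b y$ up to time $t$, and write $\pi_t[g]=\av{g(x_t)\mid\G_t}$. The other
neurons see $x$ only through $f(x)$, and only in white noise. We will show that
the conditional law of $x$ is therefore one order smoother than $f$.

We use the filtering equation of \citet[Theorem~4.1]{FKK72}, in the following
form. Let $\d\b z=\b g\,\d t+\d\b b$ with $\b z_0=0$ and $\b b$ a standard Wiener
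process. Let $X$ be bounded, with $\d X=A\,\d t+\d\mathcal M$, where
$\mathcal M$ is a square-integrable martingale in the same filtration and
$\d[\mathcal M,\b b]=\b e\,\d t$. Suppose that
$\int\av{|\b g|^2+|A|^2}\,\d t<\infty$, and let hats denote conditional
expectations given the past of $\b z$. Then $\bm\omega=\b z-\int\hat{\b g}\,\d t$
is a standard Wiener process in the filtration of $\b z$, and
\[
\d\hat X=\hat A\,\d t+\big(\hat{\b e}+\widehat{X\b g}-\hat X\hat{\b g}\big)
\cdot\d\bm\omega .
\]
We apply this conditionally on the initial state, with $X=\varphi(x_t)$ and
$\b z=(\b\Sigma^\chi_{yy})^{-1/2}(\b y_t-\b y_0)$. Since $\bm\beta_t$ is
$\G_t$-measurable, it cancels from the last term, and
\begin{equation}\label{eq:filter}
\d\pi_t[\varphi]=\Big(-\frac{a\xi^2}{2}\,\pi_t[\varphi]+U_t\Big)\d t
+\big(\im\xi\bm\lambda\,\pi_t[\varphi]+\b V_t\big)\cdot\d\bm\omega_t ,
\end{equation}
where
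\begin{align*}
U_t&=\pi_t\Big[\Big((I_t-x/\tau_j)(\im\xi\psi+\psi')+\im a\xi\psi'
+\tfrac a2\psi''\Big)e^{\im\xi x}\Big],\\
\b V_t&=\bm\lambda\,\pi_t[\psi'e^{\im\xi x}]
+\bm\kappa\,\big(\pi_t[f\varphi]-\pi_t[f]\,\pi_t[\varphi]\big).
\end{align*}
The next two lemmas assume only (A1)--(A3). We state them on a time interval of
length $\delta\leq1$, and put $L=\delta^{-3/5}$. The case $\delta=L=1$ suffices
until Section~\ref{sec:full}.

\begin{lemma}\label{lem:filter}
For every cutoff, every $p\geq2$, all $t\in[\delta/4,\delta]$ and all
$|\xi|\geq2^{n+4}L$,
\[
|\xi|\,\|\pi_t[\varphi]\|_p+\|U_t\|_p+\|\b V_t\|_p\leq CL\,|\xi|^{-n-1}.
\]
\end{lemma}

\begin{proof}
Let $\alpha_m=\min(m,n+2)$ and $t_m=(1-2^{-m})\delta/4$. We show by induction on
$m$, for all cutoffs and all $p$ at once, that
\begin{equation}\label{eq:ind}
\|\pi_t[\varphi]\|_p\leq CL\,|\xi|^{-\alpha_m}
\qquad(t_m\leq t\leq\delta,\ |\xi|\geq2^mL).
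\end{equation}
For $m=0$ this holds because $\varphi$ is bounded.

Assume~\eqref{eq:ind}, and take $t\geq t_m$ and $|\xi|\geq2^{m+1}L$. The
functions $\psi'$, $\psi''$, $x\psi$ and $x\psi'$ are cutoffs, and $I_t$ is
$\G_t$-measurable. H\"older's inequality and (A3) therefore give
$\|U_t\|_p\leq CL|\xi|^{1-\alpha_m}$. By Equation~\eqref{eq:F},
\[
\pi_t[f\varphi]=\int F(\zeta)\,\pi_t\big[\psi e^{\im(\xi+\zeta)x}\big]\,\d\zeta .
\]
The range $|\xi+\zeta|<2^mL$ has length $2^{m+1}L$, and $|\zeta|\geq|\xi|/2$ on
it. It contributes at most $CL|\xi|^{-n-1}$. On the remaining range we
use~\eqref{eq:ind} and~\eqref{eq:conv}. The other terms of $\b V_t$ are bounded
by~\eqref{eq:ind} and (A3). Hence
\begin{equation}\label{eq:V}
\|\b V_t\|_p\leq CL\,|\xi|^{-\min(\alpha_m,\,n+1)} .
\end{equation}

The homogeneous part of Equation~\eqref{eq:filter} is solved by
$E_t=\exp(-\sigma^2\xi^2t/2+\im\xi\bm\lambda\cdot\bm\omega_t)$, whose modulus is
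deterministic. Variation of constants gives
\[
\pi_t[\varphi]=\frac{E_t}{E_{t_m}}\,\pi_{t_m}[\varphi]
+E_t\int_{t_m}^tE_s^{-1}\big[(U_s-\im\xi\bm\lambda\cdot\b V_s)\,\d s
+\b V_s\cdot\d\bm\omega_s\big].
\]
By the Burkholder--Davis--Gundy and Minkowski inequalities,
\[
\|\pi_t[\varphi]\|_p\leq Ce^{-\sigma^2\xi^2(t-t_m)/2}
+C\sup_{t_m\leq s\leq t}\big(|\xi|^{-2}\|U_s\|_p+|\xi|^{-1}\|\b V_s\|_p\big).
\]
For $t\geq t_{m+1}$ we have $\xi^2(t-t_m)\geq c\,\xi^2\delta\geq c|\xi|^{1/3}$,
because $|\xi|\geq L$. The first term is thus smaller than any power of $|\xi|$,
and~\eqref{eq:ind} follows for $m+1$. The lemma is~\eqref{eq:ind}, together with
the bounds on $U_t$ and $\b V_t$, at $m=\lceil n\rceil+2$.
\end{proof}

The largest part of $\pi_t[\varphi]$ is a stochastic integral over a time of
order $\xi^{-2}$. It is nearly uncorrelated with anything that varies slowly,
which gives a further gain.

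\begin{lemma}\label{lem:avg}
Let $|\xi|\geq2^{n+4}L$ and $t\in[\delta/2,\delta]$.
\begin{itemize}
\item[(a)] $\|\av{\varphi(x_t)\mid\G_0}\|_2\leq CL\,|\xi|^{-n-3}$.
\item[(b)] Let $\delta=1$, and let $g$ be adapted to $(\G_s)$ with
$\|g_s\|_{3/2}\leq1$ and $\|g_s-g_{s'}\|_{3/2}\leq|s-s'|^\theta$. Then
$|\av{g_t\,\varphi(x_t)}|\leq C|\xi|^{-n-2-2\theta}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\b Z_s=\im\xi\bm\lambda\,\pi_s[\varphi]+\b V_s$. From
Equation~\eqref{eq:filter},
\[
\pi_t[\varphi]=e^{-a\xi^2(t-\delta/4)/2}\,\pi_{\delta/4}[\varphi]
+\int_{\delta/4}^te^{-a\xi^2(t-s)/2}\big(U_s\,\d s+\b Z_s\cdot\d\bm\omega_s\big).
\]
By Lemma~\ref{lem:filter}, the initial term and the $\d s$ integral have $L^3$
norm at most $CL|\xi|^{-n-3}$. The stochastic integral has mean zero given
$\G_0$. This proves (a).

For (b), note that $\av{g_t\varphi(x_t)}=\av{g_t\pi_t[\varphi]}$. Going back from
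$t$, cut $[\frac14,t]$ into intervals of length $\xi^{-2}$, numbered
$\ell=0,1,\ldots$, the last possibly shorter. The stochastic integral over
interval $\ell$ has $L^3$ norm at most $Ce^{-a\ell/2}|\xi|^{-n-2}$. It is
orthogonal to the value of $g$ at the left end of that interval, and this value
differs from $g_t$ by at most $(\ell+1)^\theta|\xi|^{-2\theta}$ in $L^{3/2}$.
Apply H\"older's inequality and sum over $\ell$.
\end{proof}

\subsection{Calculation of the synaptic weight}

From here on, $\psi$ is a fixed real cutoff equal to one on
$[-\frac12,\frac12]$.

\begin{theorem}\label{thm:pair}
Consider Equation~\eqref{eq:split} under (A1)--(A4). At time $1$, the variable
$x$ has a continuous density $q$ near the threshold, and for all $\xi\geq1$,
\begin{align}
\Big|\frac{a\xi^2}{2}\av{y_i\,\varphi(x)}-w_i\av{f(x)\,\varphi(x)}\Big|
&\leq C\xi^{-n-1-2\theta},\label{eq:num}\\
\big|\av{f(x)\,\varphi(x)}-k_n\,q(0)\,\xi^{-n-1}\big|&\leq C\xi^{-n-2}.
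\label{eq:den}
\end{align}
In particular, if $q(0)>0$ and $\xi\geq\max(1,C/q(0))$, then
\begin{equation}\label{eq:ratio}
\bigg|\frac{a\xi^2}{2}\,\frac{\av{y_i\,\varphi(x)}}{\av{f(x)\,\varphi(x)}}
-w_i\bigg|\leq\frac{C}{q(0)}\,\xi^{-2\theta}.
\end{equation}
\end{theorem}

\begin{proof}
For $t\in[\frac12,1]$, define
\[
P_t(\xi)=\av{\varphi(x_t)},\qquad S_t(\xi)=\av{f(x_t)\varphi(x_t)},\qquad
R_t(\xi)=\av{y_{i,t}\,\varphi(x_t)} .
\]
The estimates below are immediate for bounded $\xi$, so we may use the lemmas
freely. Lemma~\ref{lem:avg}(a) gives $|P_t|\leq C(1+|\xi|)^{-n-3}$. By Fourier
inversion, $q$ exists, is continuous and is at most $C$ on
$(-\frac12,\frac12)$, and $\int P_1=2\pi q(0)$. Since
$\partial_tP_t=-a\xi^2P_t/2+\av{U_t}$, we also have
$|\partial_tP_t|\leq C(1+|\xi|)^{-n-1}$. Now
\begin{equation}\label{eq:S}
S_t(\xi)=\int F(\zeta-\xi)\,P_t(\zeta)\,\d\zeta,
\end{equation}
so that $|\partial_tS_t|\leq C\xi^{-n-1}$ by~\eqref{eq:conv}.

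To prove~\eqref{eq:den}, replace $F(\zeta-\xi)$ by $F(-\xi)$ in
Equation~\eqref{eq:S}. On $|\zeta|\leq\xi/2$ the two differ by at most
$C|\zeta|\xi^{-n-2}$, and $\int|\zeta P_1(\zeta)|\,\d\zeta\leq C$. The range
$|\zeta|>\xi/2$ contributes $O(\xi^{-n-3})$ before and after the replacement.
Thus $S_1=2\pi F(-\xi)q(0)+O(\xi^{-n-2})$, and~\eqref{eq:Fasym} applies.

To prove~\eqref{eq:num}, apply It\^o's formula to $y_i\varphi(x)$ and average:
\begin{equation}\label{eq:ito}
\partial_tR_t=-\frac{a\xi^2}{2}R_t+w_iS_t
+\av{\beta_{i,t}\,\pi_t[\varphi]}+\av{y_{i,t}\,U_t}
+\Sigma^\chi_{ij}\av{\varphi'(x_t)} .
\end{equation}
The term in $\beta_i$ contains every input to neuron $i$ except the synapse from
$j$. It is $O(\xi^{-n-2})$ by Lemma~\ref{lem:filter}. The last term is
$O(\xi^{-n-2})$ by Lemma~\ref{lem:avg}(a). By (A2) and (A3), $y_i$ is H\"older
continuous of order $\frac12$ in every $L^p$. With (A4), both $y_i$ and $y_iI$
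then satisfy the hypotheses of Lemma~\ref{lem:avg}(b), up to a constant factor.
Expanding $U_t$ gives $\av{y_{i,t}U_t}=O(\xi^{-n-1-2\theta})$. Therefore
\[
R_1=e^{-a\xi^2/4}R_{1/2}+\int_{1/2}^1e^{-a\xi^2(1-t)/2}
\big(w_iS_t+O(\xi^{-n-1-2\theta})\big)\,\d t .
\]
Since $|S_t-S_1|\leq C(1-t)\xi^{-n-1}$, this gives~\eqref{eq:num}.
Dividing by $S_1$ and using~\eqref{eq:den} gives~\eqref{eq:ratio}.
\end{proof}

We now return to the network, and translate the result into a statement about the
regression of one potential on the other.

\begin{corollary}\label{cor:net}
Consider Equation~\eqref{eq:net} with $f(u)=k\pos{u}^n$, $n\geq1$, nonsingular
$\b\Sigma^\chi$, and $\b h$ H\"older continuous of order $\frac12$. Suppose that
$\sup_{t\leq1}\av{|\b u(t)|^p}<\infty$ for all $p$, and that $W_{jj}=0$. Then at
time $1$, Equation~\eqref{eq:main} holds for every $i\neq j$. Moreover, as
$x\to0$,
\begin{equation}\label{eq:kink}
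\av{u_i\mid u_j=x}=(\text{a polynomial in }x)
-\frac{2k\,W_{ij}}{\tau_i\Sigma^\chi_{jj}}\,
\frac{\pos{x}^{n+2}}{(n+1)(n+2)}+o(|x|^{n+2}).
\end{equation}
\end{corollary}

\begin{proof}
Every drift has bounded moments. Hence every $u_\ell$, and then every $r_\ell$,
is H\"older continuous of order $\frac12$ in each $L^p$. So (A1)--(A4) hold with
$\theta=\frac12$. A non-exploding diffusion with locally bounded drift and
constant nonsingular noise has a continuous, strictly positive density at
positive times \citep[Chapters~6 and~8]{BKRS15}. Integrating it over a unit ball
in the other variables shows that $q(0)>0$. Equation~\eqref{eq:main} now follows
from~\eqref{eq:ratio}.

The function $\psi(x)q(x)\av{u_i\mid u_j=x}$ has Fourier transform $R_1$. Let
$B=2kw_i/[a(n+1)(n+2)]$. By Theorem~\ref{thm:pair}, and by~\eqref{eq:Fasym} with
$n+2$ in place of $n$, adding $Bq(0)\psi(x)\pos{x}^{n+2}$ to this function
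leaves a Fourier transform of size $O(|\xi|^{-n-4})$. Repeating the proof
of~\eqref{eq:num} with $1$ in place of $y_i$ gives $P_1=O(|\xi|^{-n-4})$ as
well. A function with this Fourier decay lies in the H\"older space $C^s$ for
every $s<n+3$. Taylor expansion at zero and division by $q$
give~\eqref{eq:kink}.
\end{proof}

The moment condition excludes runaway activity. If the initial state has all
moments, it holds for every threshold-linear network, and for any $n$ in
feedforward or purely inhibitory networks. The constants
in~\eqref{eq:ratio} are uniform over networks of any size whose single-neuron
parameters and moments, row sums $\sum_m|W_{\ell m}|$ and quantities in (A2) are
uniformly bounded. Section~\ref{sec:full} gives a dense class with the same
property.

The corollary has three consequences. The presence and sign of the synapse can be
read from Equation~\eqref{eq:kink} without knowing $k$, $\tau_i$ or the noise.
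In a network without autapses, given $f$, the $\tau_i$ and the
$\Sigma^\chi_{jj}$, the pairwise distributions at one time determine all of
$\b W$. Finally, a Gaussian pair has an affine regression, so $(u_i,u_j)$ can be
exactly Gaussian only if $W_{ij}=0$.

\subsection{Extension to correlated inputs and rounded thresholds}

Suppose that Ornstein--Uhlenbeck inputs, with any spatial covariance, are added
to the white noise. Write them as linear combinations of independent
Ornstein--Uhlenbeck processes, and append these to $\b y$ with zero entries in
$\b w$. The system still has the form~\eqref{eq:split}, so
Theorem~\ref{thm:pair} and Corollary~\ref{cor:net} hold unchanged. The white
component cannot be dropped from our argument, and we make no claim for purely
coloured noise.

The threshold need not be perfectly sharp. Let $\varrho$ be a fixed smooth
probability density on $[-1,1]$. Suppose that on $(-1,1)$, $f$ is the power law
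convolved with $\eta^{-1}\varrho(\cdot/\eta)$, where $0<\eta\leq1$. This
multiplies $F(\zeta)$ by $\int\varrho(s)e^{-\im\eta\zeta s}\,\d s$, so the
bounds~\eqref{eq:F} hold uniformly in $\eta$. The proof of~\eqref{eq:num} is
unchanged, as is the estimate $S_1=2\pi F(-\xi)q(0)+O(\xi^{-n-2})$. At
$\xi=1/\eta$, the new factor has modulus at least $\cos1$. For
$\eta\leq q(0)/C$, the ratio in~\eqref{eq:ratio} at this frequency is therefore
within $C\eta^{2\theta}/q(0)$ of $w_i$.

\subsection{Summary of equations}

Let a bar denote the average over $M$ independent snapshots of $(u_i,u_j)$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bfseries One synapse, with the rest of the network hidden}
\begin{align}
&\textsc{Estimator}&\hat W_{ij}&=\frac{\tau_i\Sigma^\chi_{jj}\,\xi^2}{2}\;
\mathrm{Re}\,\frac{\overline{u_i\,\varphi(u_j)}}{\overline{r_j\,\varphi(u_j)}}\\
&\textsc{Frequency}&\xi&=M^{1/(2n+6+4\theta)}\\
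&\textsc{Error}&|\hat W_{ij}-W_{ij}|&\leq C\tau_i\,M^{-\theta/(n+3+2\theta)}
\label{eq:rate}
\end{align}
Under (A1)--(A4) with $q(0)>0$, the bound holds with probability at least $0.9$
once $M\geq C$. Here $C$ also depends on a lower bound for $q(0)$.
}}

\medskip
Indeed, by Chebyshev's inequality both sample averages are within $C/\sqrt M$ of
their expectations with probability at least $0.9$. For $M\geq C$, the sample
denominator then has modulus at least $c\,\xi^{-n-1}$ by~\eqref{eq:den}.
By~\eqref{eq:num}, the error in $w_i$ is at most
$C(\xi^{-2\theta}+\xi^{n+3}/\sqrt M)$, and our choice of $\xi$ balances the two
terms.

\paragraph{Note on implementation} The estimator costs $O(M)$ operations per
synapse, and different pairs may be recorded in different sessions. Taking a
median over $O(\log J)$ independent batches makes the bound hold for $J$ pairs
at once. The method needs potentials on both sides of the threshold. The
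exponent in~\eqref{eq:rate} is $1/(2n+8)$ when $\theta=\frac12$, and we do not
claim that it is optimal.

\subsection{Moment equations for the full weight matrix}\label{sec:full}

When every neuron is observed, the error terms in Equation~\eqref{eq:ito} are
linear in $\b W$ with measurable coefficients. We can then keep them and hold
$\xi$ fixed. We will show that the resulting linear system is well conditioned
uniformly in $N$.

Take $f(u)=\pos{u}$, $\tau_i=1$, $\b\Sigma^\chi=\sigma^2\b I$ and constant
$\b h$. Fix $\rho\in(0,1)$ and $K$, and let $\mathcal C_N$ be the class of
$N$-neuron networks with
\[
W_{jj}=0,\qquad\|\b W\|\leq\rho,\qquad|\av{u_j}|\leq K\qquad\text{for all }j .
\]
The dynamics are contracting, and averages refer to the unique stationary state.
In this section and the next, constants depend only on $\rho$, $\sigma$, $K$ and
the fixed cutoff. We use standard facts of Gaussian analysis: concentration,
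isoperimetry and the Poincar\'e inequality \citep{Ledoux01}, and the
Clark--Ocone formula \citep{Nualart06}.

Let $\b D(t)=\diag(1_{u_\ell(t)>0})$. The response of $\b u(t)$ to a standard
noise increment at time $s$ is $\sigma\bm\Phi(t,s)$, where
\begin{equation}\label{eq:Phi}
\partial_t\bm\Phi=(\b W\b D(t)-\b I)\,\bm\Phi,\qquad\bm\Phi(s,s)=\b I,\qquad
\|\bm\Phi(t,s)\|\leq e^{-(1-\rho)(t-s)} .
\end{equation}
The kink of $f$ does not affect this formula, because almost surely no time is
spent exactly at threshold. Thus $\b u(t)$ is a $C$-Lipschitz function of the
noise in the Cameron--Martin norm. Its law satisfies a Poincar\'e inequality,
and Lipschitz functions of it are sub-Gaussian, with constants independent of
$N$.

Stationarity of the mean lets us write the drift as
$-\s{\b u}+\b W\s{\b r}$, and the input to neuron $j$ as
$I=\av{u_j}+(\b W\s{\b r})_j$. So (A1)--(A3) hold uniformly over all pairs. We
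need two more facts.

\begin{lemma}\label{lem:basic}
In $\mathcal C_N$, for every unit vector $\b v$ and $0\leq t-s\leq1$,
\[
\|\b v\cdot(\b u(t)-\b u(s))\|_2+\|\b v\cdot(\b r(t)-\b r(s))\|_2
\leq C(t-s)^{1/4}.
\]
Moreover, the density $q_j$ of $u_j$ satisfies $q_j(0)\geq c$ for every $j$.
\end{lemma}

\begin{proof}
The bound for $\b u$ follows from the form of the drift. The increment of $\b r$
has mean zero. The Poincar\'e inequality for the noise, with
Equation~\eqref{eq:Phi}, bounds its variance by
$C(t-s)+C\av{|(\b D(t)-\b D(s))\b v|^2}$. It remains to bound the probability
that $u_\ell(s)$ and $u_\ell(t)$ differ in sign. Outside an event of probability
$C(t-s)$, the drift moves $u_\ell$ by at most $\sqrt{t-s}$. The noise increment
is independent of $u_\ell(s)$, whose density near zero is bounded by
Lemma~\ref{lem:avg}(a). The probability is therefore at most $C\sqrt{t-s}$, as
required.

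For the density, add a constant drift $b>0$ to $\chi_j$ during $[t-\frac14,t]$.
The change in $\b u$ obeys the linear equation in~\eqref{eq:Phi}, forced by $b$
in coordinate $j$, with the entries of $\b D$ replaced by difference quotients
in $[0,1]$. Over this interval its propagator is within $\frac12$ of $\b I$, so
$u_j(t)$ increases by at least $b/8$. Choose $b=C$ so large that
$\Pr(u_j>-b/8)\geq\frac12$. The Cameron--Martin formula and the Cauchy--Schwarz
inequality then give $\Pr(u_j>0)\geq c$. Likewise $\Pr(u_j<0)\geq c$. Since
$u_j$ is a Lipschitz function of the noise, Gaussian isoperimetry gives
$q_j(0)\geq c$.
\end{proof}

In particular, Theorem~\ref{thm:pair} and the bound~\eqref{eq:rate} hold
uniformly on $\mathcal C_N$ with $\theta=\frac14$.

Write $\varphi_j=\varphi(u_j)$, and similarly for derivatives. For a real matrix
$\b X$ with zero diagonal, put $\b b^X=-\s{\b u}+\b X\s{\b r}$ and
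\begin{equation}\label{eq:defect}
\mathcal E(\b X)_{ij}=\Big\langle b^X_i\varphi_j
+\s u_i\Big(b^X_j\varphi_j'+\frac{\sigma^2}{2}\varphi_j''\Big)\Big\rangle
\quad(i\neq j),\qquad\mathcal E(\b X)_{jj}=0 .
\end{equation}
It\^o's formula for $\s u_i\varphi_j$ gives $\mathcal E(\b W)=0$. Hence, for
$i\neq j$,
\begin{equation}\label{eq:linear}
\mathcal E(\b W+\b X)_{ij}=(\b X\b G)_{ij}+\sum_\ell(\b H_j)_{i\ell}X_{j\ell},
\qquad G_{\ell j}=\av{\s r_\ell\varphi_j},\quad
\b H_j=\av{\varphi_j'\,\s{\b u}\,\s{\b r}^\trans}.
\end{equation}
Lemma~\ref{lem:avg} makes each off-diagonal entry of $\b G$ small. To avoid
losing a power of $N$, we need smallness in spectral norm.

\begin{lemma}\label{lem:G}
In $\mathcal C_N$, for $\xi\geq C$,
\[
\big\|\b G+\xi^{-2}\diag(q_1(0),\ldots,q_N(0))\big\|\leq C\xi^{-51/25}.
\]
\end{lemma}

\begin{proof}
Take $\delta=\xi^{-8/5}$, so that $L=\xi^{24/25}$ and
Lemmas~\ref{lem:filter} and~\ref{lem:avg}(a) apply. For real unit vectors $\b v$
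and $\b z$, put $Y=\b z\cdot\b r(\delta)$ and
$Q=\sum_jv_j\varphi(u_j(\delta))$. Let $Q_0=\av{Q\mid\b u(0)}$. Then
\[
\b z^\trans\b G\b v=\av{\s Y(Q-Q_0)}+\av{\s Y\s Q_0}.
\]

By the Clark--Ocone formula, the first term equals
\[
\sigma^2\int_0^\delta\Big\langle
\av{\bm\Phi(\delta,s)^\trans\b D(\delta)\b z\mid\b u(s)}\cdot
\bm\Phi(\delta,s)^\trans\big(v_j\varphi'(u_j(\delta))\big)_j\Big\rangle\,\d s .
\]
We have $|\varphi'|\leq C\xi$ and $\|\bm\Phi(\delta,s)-\b I\|\leq2\delta$.
Replacing both propagators by $\b I$ therefore costs at most $C\xi\delta^2$.
What remains is $\sum_jz_jv_jd_j$, with numbers $d_j$ independent of $\b v$ and
$\b z$.

By the Poincar\'e inequality, the second term is at most $C\|\nabla Q_0\|_2$,
where the gradient is taken in $\b u(0)$. For a unit vector $\b e$,
\begin{gather*}
\b e\cdot\nabla Q_0=\sum_jv_j\,
\big\langle\varphi'(u_j(\delta))\,(\bm\Phi(\delta,0)\b e)_j\bigm|\b u(0)\big\rangle,\\
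\bm\Phi(\delta,0)=(1-\delta)\b I+\int_0^\delta\b W\b D(s)\,\d s+O(\delta^2),
\end{gather*}
with the remainder in spectral norm. We bound the three contributions uniformly
in $\b e$.

The identity contributes at most
$(\sum_jv_j^2|\av{\varphi'(u_j(\delta))\mid\b u(0)}|^2)^{1/2}$. By
Lemma~\ref{lem:avg}(a) with $n=1$, this has $L^2$ norm at most $CL\xi^{-3}$.
Next, $(\b W\b D(s)\b e)_j$ does not involve $u_j$, because $W_{jj}=0$. In the
contribution of the integral we may thus replace $\varphi'(u_j(\delta))$ by
$\pi^j_\delta[\varphi']$, where $\pi^j$ is the conditional law for neuron $j$.
This contribution is at most
\[
\delta\,\Big\langle\Big(\sum_jv_j^2\,|\pi^j_\delta[\varphi']|^2\Big)^{1/2}
\Bigm|\b u(0)\Big\rangle,
\]
whose $L^2$ norm is at most $C\delta L\xi^{-2}\leq CL\xi^{-3}$ by
Lemma~\ref{lem:filter}. The remainder contributes at most $C\xi\delta^2$.

We conclude that
$\|\b G-\diag(d_j)\|\leq C(L\xi^{-3}+\xi\delta^2)\leq C\xi^{-51/25}$. The same
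bound holds for $|G_{jj}-d_j|$. Finally,
$G_{jj}=-q_j(0)\xi^{-2}+O(\xi^{-3})$ by~\eqref{eq:den} and
Lemma~\ref{lem:avg}(a).
\end{proof}

To bound the second term of Equation~\eqref{eq:linear}, fix $j$ and a real unit
vector $\b v$ with $v_j=0$. The process
$g=(\b v\cdot\s{\b u})(\b X\s{\b r})_j$ does not involve $u_j$. By
Lemma~\ref{lem:basic} and concentration, it satisfies the hypotheses of
Lemma~\ref{lem:avg}(b) with $\theta=\frac14$, up to the factor
$C|\b X_{j\cdot}|$. Hence
$|\av{g\varphi_j'}|\leq C\xi^{-5/2}|\b X_{j\cdot}|$. Taking the supremum over
$\b v$ and summing squares over $j$, the second term has Frobenius norm at most
$C\xi^{-5/2}\|\b X\|_\F$. With Lemmas~\ref{lem:basic} and~\ref{lem:G},
\[
\|\mathcal E(\b W+\b X)\|_\F\geq
\big(c\,\xi^{-2}-C\xi^{-51/25}-C\xi^{-5/2}\big)\|\b X\|_\F .
\]
We now fix $\xi$ large enough, independently of $N$, that
\begin{equation}\label{eq:coercive}
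\|\mathcal E(\b X)\|_\F\geq c\,\|\b X-\b W\|_\F
\qquad\text{for every real $\b X$ with zero diagonal.}
\end{equation}

\subsection{Snapshot statistics}

Given $M$ independent stationary snapshots, group them into triples
$(\b u,\b u^\circ,\b u^\bullet)$. For each triple, put
$\hat{\b b}^X=-(\b u-\b u^\circ)+\b X(\b r-\b r^\circ)$. For $i\neq j$, let
$\hat{\mathcal E}(\b X)_{ij}$ be the average over triples of
\[
\hat b^X_i\,\big(\varphi(u_j)-\varphi(u^\bullet_j)\big)
+(u_i-u_i^\bullet)\Big(\hat b^X_j\,\varphi'(u_j)
+\frac{\sigma^2}{2}\varphi''(u_j)\Big),
\]
and set the diagonal to zero. By independence, this is an unbiased estimate of
$\mathcal E(\b X)$. Let $\hat{\b W}$ minimise $\|\hat{\mathcal E}(\b X)\|_\F$
over real matrices with zero diagonal. This is a linear least-squares problem.
It uses $\sigma$, but not $\b h$.

\begin{theorem}\label{thm:full}
There are $\xi$, $c$ and $C$, depending only on $\rho$, $\sigma$, $K$ and the
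cutoff, with the following properties.
\begin{itemize}
\item[(a)] For every network in $\mathcal C_N$ and every $M\geq CN$, with
probability at least $0.9$,
\[
\frac1N\,\|\hat{\b W}-\b W\|_\F\leq\frac{C}{\sqrt M}.
\]
\item[(b)] Let $M\geq N\geq C$. For every estimator there is a network in
$\mathcal C_N$ on which the same error exceeds $c/\sqrt M$ with probability at
least $\frac12$. This remains true if the estimator receives $M$ independent,
continuous, stationary recordings of unit duration.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The linear part of $\hat{\mathcal E}$ has the form~\eqref{eq:linear}, with
sample averages $\hat{\b G}$ and $\hat{\b H}_j$. Test one of these $N+1$ matrices
against two unit vectors. Each summand is a product of two sub-Gaussian
variables and a bounded factor, with constants independent of $N$. Apply
Bernstein's inequality, with a union bound over the matrices and over two
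$\frac14$-nets of size at most $9^N$ \citep{Vershynin18}. With probability at
least $0.95$,
\[
\|\hat{\b G}-\b G\|+\max_j\|\hat{\b H}_j-\b H_j\|\leq C\sqrt{N/M}.
\]
The left side bounds the difference between the linear parts of
$\hat{\mathcal E}$ and $\mathcal E$, as operators in the Frobenius norm. For
$M\geq CN$, Equation~\eqref{eq:coercive} then gives
\[
c\,\|\hat{\b W}-\b W\|_\F
\leq\|\hat{\mathcal E}(\hat{\b W})-\hat{\mathcal E}(\b W)\|_\F
\leq2\,\|\hat{\mathcal E}(\b W)\|_\F .
\]
Each entry of $\hat{\mathcal E}(\b W)$ has mean zero and variance at most $C/M$.
Markov's inequality completes the proof.

(b) Take two populations of $m=\lfloor N/2\rfloor$ neurons. The first, and any
leftover neuron, receive only noise. The second receives
$\b A\s{\b r}^{(1)}$ from the first, with the mean cancelled by $\b h$. All mean
potentials vanish, so the network lies in $\mathcal C_N$ if
$\|\b A\|\leq\rho$.

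Given the whole path of the first population, the second is Gaussian at time $0$
with covariance $\sigma^2\b I/2$ and mean
$\b A\int_{-\infty}^0e^t\,\s{\b r}^{(1)}(t)\,\d t$. The coordinates of
$\s{\b r}^{(1)}$ are independent and centred. With Girsanov's formula on
$[0,1]$, the Kullback--Leibler divergence between recordings for $\b A$ and
$\b A'$ is therefore at most $C\|\b A-\b A'\|_\F^2$.

At least half of all $m\times m$ sign matrices have norm at most $C\sqrt m$. A
Hamming ball of radius $m^2/4$ contains at most a fraction $e^{-m^2/8}$ of all
sign matrices. Greedy selection thus gives $e^{cN^2}$ of them with that norm
bound and with pairwise Frobenius distance at least $m$. Multiply them by
$\epsilon/\sqrt M$. For a small constant $\epsilon$, the resulting networks lie
in $\mathcal C_N$, and their pairwise divergences over $M$ recordings are at
most $C\epsilon^2N^2$. By Fano's inequality \citep{Tsybakov09}, every rule for
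identifying them fails with probability at least $\frac12$ on one of them. An
estimator with Frobenius error below $\epsilon m/(2\sqrt M)$ would identify
them, which proves the claim.
\end{proof}

\section{Analytical validation}

We first check the constant in Equation~\eqref{eq:kink} against an exact
solution. We then exhibit networks that the Gaussian moment equations cannot
distinguish. In both examples $f(u)=\pos{u}$, $\tau_i=1$ and
$\b\Sigma^\chi=2\b I$, and the network is stationary.

\subsection{Feedforward pair}

Let $\b h=0$, and let $W_{21}$ be the only nonzero weight. Then $u_1$ is a
reversible Ornstein--Uhlenbeck process with standard normal density $q$. By
reversibility, $g(x)=\av{u_2\mid u_1=x}$ solves
$g''-xg'-g=-W_{21}\pos{x}$. Integrating twice, and using that $qg$ vanishes at
both ends of the line, we find
\[
q(x)\,g(x)=W_{21}\int_{-\infty}^x\Big(\frac14-\frac{\pos{s}^2}{2}\Big)
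q(s)\,\d s .
\]
The leading singular term of $g$ is $-W_{21}\pos{x}^3/6$. This agrees with
Equation~\eqref{eq:kink} for $k=n=\tau_2=1$ and $\Sigma^\chi_{11}=2$.

\subsection{Antisymmetric recurrent network}\label{sec:anti}

Let $\b W=-\b W^\trans$ with $\|\b W\|<1$, and let
$\b h=-\b W\b 1/\sqrt{2\pi}$. The stationary equations of \citet{HL16} for the
mean $\bm\mu$ and covariance $\b\Sigma$ are
\[
\bm\mu=\b h+\b W\bm\nu,\qquad
\b\Sigma^\chi+\b J\b\Sigma+\b\Sigma\b J^\trans=0,\qquad
\b J=\b W\diag(\bm\gamma)-\b I,
\]
where $\nu_\ell$ and $\gamma_\ell$ are the Gaussian averages of $f$ and $f'$. At
$\bm\mu=0$ and $\b\Sigma=\b I$ we have $\nu_\ell=1/\sqrt{2\pi}$ and
$\gamma_\ell=\frac12$, and both equations hold. Every member of this
$N(N-1)/2$-dimensional family thus shares a Gaussian solution with the
unconnected network. By Corollary~\ref{cor:net}, their true stationary
distributions are all different, and each $W_{ij}$ is determined by the
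distribution of $(u_i,u_j)$ alone.

\end{document}
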